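\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\thesection-\Alph{subsection}}
\newcommand\rd{\mathrm{d}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cB{\mathcal{B}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\cU{\mathcal{U}}
\newcommand\cW{\mathcal{W}}
\newcommand\cX{\mathcal{X}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf Contracting Reservoirs are Stable KKL Output Predictors\\
with Optimal Error Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bizyaeva, Casta\~nos and Moreno showed that a contracting reservoir computer is a Kazantzis--Kravaris--Luenberger (KKL) output predictor: any minimizer of the training loss forecasts exactly, provided the reservoir starts exactly on the synchronization set. From other initial states the closed loop can be unstable. Under the same hypotheses, we construct an explicit minimizer for which the synchronization set attracts nearby states at any prescribed rate below the contraction rate, apart from a small exceptional fraction. The set need not be a manifold. The forecast error grows no faster than the intrinsic sensitivity of the signal, which is optimal up to a constant among all forecasters. We also give a version for finite, noisy and unsynchronized data. For input-affine reservoirs, attraction holds from almost every initial state. Examples show that the exceptional set, the limit on the rate, and the affinity condition in the global statement cannot be removed. Finally, for input-affine reservoirs we obtain a sharp closed-loop bound for least squares training with injected noise, without assuming that an exact readout exists.
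\end{abstract}

\section{Introduction}

This paper concerns the closed-loop behavior of \emph{reservoir computing (RC)} \cite{jaeger,maass}. A reservoir is a fixed dynamical system driven by a measured signal. One trains a readout to recover the signal from the reservoir state, and then forecasts by substituting the readout for the signal. Bizyaeva, Casta\~nos and Moreno \cite{bcm} recently identified this procedure with output prediction by a KKL observer \cite{kk,ap,janny}. Their main result \cite[Proposition III.1]{bcm} shows that a readout for a contracting reservoir minimizes the training loss if and only if the closed loop, started on the synchronization set, reproduces the plant output forever.

A real forecast never starts exactly on that set. The loss ignores the values of the readout away from the set, yet these values decide stability. For the reservoir $\dot r=-r+u$ and the zero signal, the readout $\omega(r)=2r$ has zero loss and an unstable closed loop. Accordingly, the forecast bound of \cite[Proposition IV.1]{bcm} grows like $e^{L_gt}$, where $L_g$ is the Lipschitz constant of the closed loop, even when the signal is periodic.

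We show that a suitable choice of minimizer transfers the contraction of the open loop to the closed loop, with no further hypothesis on the plant or the reservoir. Theorem \ref{thm:main} gives exponential attraction to the synchronization set from most nearby states, and from almost every state when the reservoir is affine in its input. It also covers training on finitely many imperfect samples. Theorem \ref{thm:forecast} replaces $e^{L_gt}$ by the intrinsic sensitivity of the signal and proves a matching lower bound. Proposition \ref{prop:noise} shows that the same mechanism operates in least squares training with injected noise.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $B_\varepsilon(z)$ for the open ball of radius $\varepsilon$ about $z$. ``Almost every'' refers to Lebesgue measure. Two compact sets are within Hausdorff distance $\eta$ if each point of either one is within distance $\eta$ of the other. The class of locally Lipschitz maps $\R^N\to\R^p$ is denoted by $\cW$, and its members are called \emph{readouts}.

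\section{Reservoirs in Open and Closed Loop}

\subsection{The driven reservoir}
Consider the plant
\begin{equation}
\dot x=f(x),\qquad y=h(x)\in\R^p,
\end{equation}
with $f$ locally Lipschitz, $h$ continuous, flow $\phi_t$, and a compact forward invariant set $\cX\subset\R^n$. The reservoir is
\begin{equation}\label{eq:res}
\dot r=g(r,u),\qquad r\in\R^N,\quad u\in\R^p,
\end{equation}
with $g$ of class $C^2$. As in \cite{bcm}, we assume that $P\,\partial_rg+(\partial_rg)^\top P\preceq-\alpha I$ for some $P=P^\top\succ0$ and $\alpha>0$. We work throughout in the coordinates $P^{1/2}r$. There, with $\lambda=\alpha/(2\lambda_{\max}(P))$,
\begin{equation}\label{eq:contr}
(r-z)\cdot\big(g(r,u)-g(z,u)\big)\le-\lambda\|r-z\|^2\qquad\text{for all }r,z,u .
\end{equation}
This is the only form of contraction that we use. The reservoir is \emph{input-affine} if $u\mapsto g(r,u)$ is affine for each $r$. Linear KKL observers and the networks $\dot r=-r+W\tanh(r)+W_{\rm in}u$ are input-affine.

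Let $H:\cX\to\R^N$ be a continuous \emph{generalized synchronization map}, meaning that $t\mapsto H(\phi_t(x))$ solves \eqref{eq:res} with input $h(\phi_t(x))$ for every $x\in\cX$. Any $C^1$ solution of the KKL equation $\frac{\partial H}{\partial x}f=g(H,h)$ has this property. We set
\[
M=H(\cX),\qquad \cG=\{(H(x),h(x)):x\in\cX\},\qquad d(r)=\min_{z\in M}\|r-z\|,
\]
and call $M$ the \emph{synchronization set}. By \eqref{eq:contr}, every solution of the driven reservoir approaches $H(x(t))$ at rate $\lambda$.

\subsection{Training and prediction}
Given a probability distribution $\mu$ of state and input pairs, training minimizes
\begin{equation}\label{eq:loss}
\mathcal L_\mu(\omega)=\int\|u-\omega(r)\|^2\,\rd\mu(r,u)
\end{equation}
over $\cW$. Forecasts are produced by the closed loop
\begin{equation}\label{eq:cl}
\dot r=F(r):=g(r,\omega(r)),\qquad \hat u=\omega(r),\qquad r(0)=r_0 .
\end{equation}
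A readout is \emph{exact} if $\omega\circ H=h$ on $\cX$. Assumption 1 of \cite{bcm} requires that $\operatorname{supp}\mu=\cG$ and that an exact readout exists. Part B of \cite[Proposition III.1]{bcm} then identifies the minimizers of \eqref{eq:loss} with the exact readouts, and with the readouts that forecast perfectly from every $r_0\in M$. Part C bounds the mean square error, along the training trajectory, of a readout fitted to unsynchronized data. Neither part addresses \eqref{eq:cl} for $r_0\notin M$.

\subsection{Earlier work on closed-loop stability}
Lu, Hunt and Ott \cite{lho} identified transverse stability as a requirement for attractor reconstruction. Hart, Hook and Dawes \cite{hhd} reproduced structurally stable maps with large, specially structured networks. In discrete time, Berry and Das \cite{bd} bounded the gap between the top Lyapunov exponents of the closed loop and the plant, assuming a retraction onto the embedded set, and further error bounds appear in \cite{abbajee}. Saqib and Padoan \cite{sp} showed that exact readouts can assign the transverse eigenvalues when the plant is linear and the reservoir is linear and controllable. Oishi et al.\ \cite{oishi1,oishi2} redesign the reservoir to promote transverse attraction, with numerical support. The embedding theorems of \cite{pachy,alor} concern the driven reservoir. We know of no earlier result that provides a stabilizing exact readout for a given nonlinear contracting reservoir and a general compact invariant set. One difficulty is that such a set may be impossible to stabilize asymptotically for topological reasons \cite{kvalheim}.

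Our proof borrows several ideas from control theory. Applying the input that belongs to the nearest point of a target set is a form of the extremal aiming of Krasovskii and Subbotin \cite{ks}. Density functions as certificates of almost global convergence are due to Rantzer \cite{rantzer}, and Rantzer and Ceragioli \cite{rc} used them to blend controllers. Rifford \cite{rifford} obtained almost global stabilization of an equilibrium by a different method. Attraction outside a set of small relative measure was studied by Melbourne \cite{melbourne}. What we add is a blend that interpolates the data with a bounded Lipschitz constant, retains nearly the full contraction rate, and obeys the same estimates at every scale. The last property lets us treat reservoirs that are not input-affine, as well as imperfect data.

\section{Reservoirs are Stable KKL Output Predictors}

We keep the realizability hypothesis of \cite[Assumption 1.B]{bcm}.

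\begin{assumption}[Realizability]\label{ass}
An exact readout exists.
\end{assumption}

This holds, for example, when $h$ is Lipschitz and $H$ has a Lipschitz inverse; see \cite{pachy,alor} for sufficient conditions. Since $M$ is compact, the assumption provides $L\ge1$ such that
\begin{equation}\label{eq:L}
\|h(x)-h(x')\|\le L\min\{1,\|H(x)-H(x')\|\},\qquad x,x'\in\cX .
\end{equation}

We relax the hypothesis on the data. For $0\le\eta\le1$, call a compact set $\cD\subset\R^N\times\R^p$ \emph{$\eta$-accurate} if it is within Hausdorff distance $\eta$ of $\cG$. The case $\eta=0$, $\cD=\operatorname{supp}\mu$ is \cite[Assumption 1.A]{bcm}. For an example with $\eta>0$, sample one training run at finitely many times $t_i\ge\tau_0$, with recording errors at most $\eta_1$. If every point of $\cG$ is within $\eta_2$ of some $(H(x(t_i)),h(x(t_i)))$, one can take
\[
\eta=\eta_1+\eta_2+e^{-\lambda\tau_0}\|r(0)-H(x(0))\| .
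\]

We now define the readout. From $\cD$ form the distance to the sampled states and the componentwise extension of McShane \cite{mcshane},
\[
\hat d(z)=\min_{(r',u')\in\cD}\|z-r'\|,\qquad
\hat v_i(z)=\min_{(r',u')\in\cD}\big(u_i'+L\min\{1,\|z-r'\|\}\big).
\]
With $\cG$ in place of $\cD$, these formulas give $d$ and a $\sqrt pL$-Lipschitz readout $v$, which is exact by \eqref{eq:L}. Moreover
\begin{equation}\label{eq:data}
|\hat d-d|\le\eta,\qquad \|\hat v-v\|\le\sqrt p\,(1+L)\eta .
\end{equation}
Both $v$ and $\hat v$ take values in the closed ball $\cU$ of radius $\sqrt p\,(\max_\cX\|h\|+1+L)$ about the origin. Fix a closed ball $\cB\subset\R^N$ about the origin that contains $\{d\le1\}$ and has radius $R>\max_{u\in\cU}\|g(0,u)\|/\lambda$. By \eqref{eq:contr}, $r\cdot g(r,u)<0$ when $\|r\|\ge R$ and $u\in\cU$. So for any readout with values in $\cU$, every closed-loop trajectory enters $\cB$ and stays there.

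Given a large parameter $q$, our readout is the weighted average
\begin{equation}\label{eq:readout}
\omega(r)=\frac{\int_\cB\hat v(z)\,\hat k(r,z)\,\rd z}{\int_\cB\hat k(r,z)\,\rd z},\qquad
\hat k(r,z)=e^{-\psi(\|r-z\|+2\hat d(z))},\qquad
\psi(\theta)=\begin{cases}q\log\theta,&\eta=0,\\ \theta/(q\eta),&\eta>0.\end{cases}
\end{equation}
When $\eta=0$ and $r\in M$ we set $\omega(r)=v(r)$ instead. For $\eta=0$ the formula is a variant of Shepard's inverse distance weighting \cite{shepard}.

\begin{theorem}[Stable output prediction]\label{thm:main}
Let \eqref{eq:contr} and Assumption \ref{ass} hold, and fix $\beta\in(0,\lambda)$ and $m\ge1$. There are constants $q,A>1$ and $\varepsilon_0\in(0,\infty]$, with $\varepsilon_0=\infty$ for input-affine reservoirs, such that the closed loop \eqref{eq:cl} with readout \eqref{eq:readout} has the following properties for every $\eta\in[0,1/q]$ and every $\eta$-accurate $\cD$. In parts B and C, $x\in\cX$, $\varepsilon\in(0,1]$ and $K\ge A$ are arbitrary, and $r_0$ is uniformly distributed in $B_\varepsilon(H(x))$.

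\smallskip
\noindent\textbf{A.} The map $\omega$ belongs to $\cW$, and $\|\omega\circ H-h\|\le A\eta$ on $\cX$. In particular, if $\eta=0$ and $\operatorname{supp}\mu=\cG$, then $\omega$ is a global minimizer of \eqref{eq:loss}.

\smallskip
\noindent\textbf{B.} If $\eta=0$ and $K\varepsilon\le\varepsilon_0$, then with probability at least $1-AK^{-m}$,
\begin{equation}\label{eq:B}
d(r(t))\le K\varepsilon e^{-\beta t}\qquad\text{for all }t\ge0 .
\end{equation}

\noindent\textbf{C.} If $0<\eta\le\varepsilon$, then with probability at least $1-Ae^{-K/A}$,
\begin{equation}\label{eq:C}
d(r(t))+\int_0^td(r(\theta))\,\rd\theta\le K\varepsilon+A\eta t
\end{equation}
for all $t\ge0$ at which the right side is at most $\varepsilon_0$.

\smallskip
\noindent\textbf{D.} If the reservoir is input-affine, then for almost every $r_0\in\R^N$,
\[
d(r(t))=O(e^{-\beta t})\quad\text{if }\eta=0,\qquad\qquad
\limsup_{t\to\infty}\frac1t\int_0^td(r(\theta))\,\rd\theta\le A\eta\quad\text{if }\eta>0 .
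\]
\end{theorem}

\begin{proof}
Take $q\ge2N+4$ and write $\sigma=q\eta\le1$. The letter $C$ denotes positive constants that depend only on the plant, the reservoir, $L$, $\cB$ and $\beta$. They never depend on $q$, $\eta$ or $\cD$. Constants written $C_q$ may also depend on $q$.

\medskip
\noindent\emph{Step 1: the weights concentrate near the nearest points of $M$.}
Fix $r\in\cB$, with $r\notin M$ if $\eta=0$. Put $\delta=d(r)$, $s=1/\psi'(\delta)$ and $Q=\delta/s$. Thus
\[
(s,Q)=(\delta/q,\;q)\quad\text{if }\eta=0,\qquad\qquad (s,Q)=(\sigma,\;\delta/\sigma)\quad\text{if }\eta>0 .
\]
In both cases $\eta\le s/q$ and $s\le R$. For $z\in\cB$ define
\[
\Delta=\|r-z\|+2d(z),\qquad V=\psi(\Delta)-\psi(\delta),\qquad k(r,z)=e^{-\psi(\Delta)},\qquad \rho(r)=\int_\cB k(r,z)\,\rd z .
\]
The triangle inequality gives $\Delta\ge\delta+d(z)$, so $V\ge0$. Let $\E$ and $\hat\E$ denote averages over $z\in\cB$ with weights proportional to $k(r,z)$ and $\hat k(r,z)$ respectively.

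Let $z_0\in M$ be nearest to $r$. On $B_s(z_0)$ we have $\Delta\le\delta+3s$, hence $V\le3$ by concavity of $\psi$. The set $B_s(z_0)\cap\cB$ contains a ball of radius $s/2$, so $\int_\cB e^{-V}\rd z\ge s^N/C$. In the other direction, for $\|z-r\|\ge\delta$ the inequality $\Delta\ge\|z-r\|$ gives
\[
e^{-V/2}\le(\delta/\|z-r\|)^{N+2}\quad\text{if }\eta=0,\qquad\qquad
e^{-V/2}\le e^{-(\|z-r\|-\delta)/(2s)}\quad\text{if }\eta>0 .
\]
Using $V\ge0$ on $B_\delta(r)$, we get $\int_\cB e^{-V/2}\rd z\le C(\delta+s)^N=Cs^N(1+Q)^N$. Therefore
\begin{equation}\label{eq:rho}
C^{-1}s^N\le e^{\psi(\delta)}\rho(r)\le Cs^N(1+Q)^N,\qquad \E[e^{V/2}]\le C(1+Q)^N .
\end{equation}
We claim that
\begin{equation}\label{eq:moments}
\E[V]\le C\log(2+Q),\qquad \E[\Delta^2]\le C(\delta+s)^2 .
\end{equation}
Both bounds follow from \eqref{eq:rho} and Jensen's inequality, the first one directly. For the second, if $\eta=0$ then $\E[\Delta^2]=\delta^2\,\E[e^{2V/q}]\le\delta^2(C(1+q)^N)^{4/q}\le C\delta^2$. If $\eta>0$ then $\Delta=\delta+sV$ and $\E[V^2]\le C\,\E[e^{V/(2N)}]\le C(1+Q)$.

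If $\eta=0$ then $\hat\E=\E$. If $\eta>0$ then $\hat k/k\in[e^{-2/q},e^{2/q}]$ by \eqref{eq:data}. In either case, for any bounded function $w$,
\begin{equation}\label{eq:compare}
|\hat\E[w]-\E[w]|\le(C/q)\,\E[|w|].
\end{equation}
Now $\omega(r)=\hat\E[\hat v(z)]$ and $\|v(z)-v(r)\|\le C\Delta$. So \eqref{eq:data}, \eqref{eq:moments} and \eqref{eq:compare} give $\|\omega(r)-v(r)\|\le C(\delta+s)$, and hence
\begin{equation}\label{eq:spread}
\E\big[\|v(z)-\omega(r)\|^2\big]\le C(\delta+s)^2 .
\end{equation}
Since $\delta+s\le2\delta+\sigma$, and $\omega=v$ on $M$ when $\eta=0$, we also have
\begin{equation}\label{eq:close}
\|\omega(r)-v(r)\|\le C(d(r)+\sigma)\qquad\text{for all }r\in\cB .
\end{equation}

\medskip
\noindent\emph{Step 2: proof of A.}
By dominated convergence, $\rho$ and $\omega$ are $C^1$ on $\R^N\setminus M$, and on all of $\R^N$ if $\eta>0$. Set
\[
\xi=\nabla_r\log k=-\psi'(\Delta)\frac{r-z}{\|r-z\|},\qquad\text{so that }\|\xi\|\le1/s .
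\]
We also have $\xi=\nabla_r\log\hat k$, because either $\hat k=k$ or $\psi'$ is constant. Differentiation gives
\begin{equation}\label{eq:deriv}
\nabla\rho=\rho\,\E[\xi],\qquad \partial_r\omega=\hat\E\big[(\hat v(z)-\omega(r))\,\xi^\top\big].
\end{equation}
If $\eta=0$, then \eqref{eq:spread} gives $\|\partial_r\omega\|\le Cq$ on $\cB\setminus M$. Thus $\|\omega(r)-\omega(r')\|\le Cq\|r-r'\|$ whenever the segment joining $r,r'\in\cB$ avoids $M$. If the segment contains a point $z\in M$, the same bound follows by comparing both values with $v(z)$ through \eqref{eq:close}. As $M$ is interior to $\cB$, we conclude that $\omega\in\cW$ in all cases. On $M$, \eqref{eq:close} reads $\|\omega\circ H-h\|\le Cq\eta$. This proves A.

\medskip
\noindent\emph{Step 3: a density inequality.}
We bound $a(r):=\dv(\rho F)(r)/\rho(r)$ from below, for $r$ as in Step 1. The field $F^*(z)=g(z,v(z))$ is $\ell$-Lipschitz on $\cB$ for some $\ell\le C$. Its flow $\Phi_t$ maps $\cB$ into itself. Since $v$ is exact, uniqueness of solutions gives $\Phi_t\circ H=H\circ\phi_t$, so $\Phi_t(M)\subset M$. It follows that $d(\Phi_t(z))\le e^{\ell t}d(z)$, and therefore $\nabla d\cdot F^*\le\ell d$ almost everywhere in $\cB$.

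The Lipschitz field $z\mapsto k(r,z)F^*(z)$ points inward on $\partial\cB$, so its divergence has nonpositive integral over $\cB$. We have $\nabla_z\log k=-\xi-2\psi'(\Delta)\nabla d(z)$ and $|\dv F^*|\le N\ell$. Hence
\[
\E[\xi\cdot g(z,v(z))]\ge-2\ell\,\E[\psi'(\Delta)d(z)]-N\ell .
\]
Contraction \eqref{eq:contr}, applied with the input $v(z)$, gives
\[
\xi\cdot\big(g(r,v(z))-g(z,v(z))\big)\ge\lambda\psi'(\Delta)\|r-z\|=\lambda\psi'(\Delta)\big(\Delta-2d(z)\big).
\]
For both choices of $\psi$ we have $\Delta\psi'(\Delta)\ge Q$. By concavity, $\psi'(\Delta)d(z)\le\psi'(\Delta)(\Delta-\delta)\le V$. Adding the last two displays and using \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:key}
\E[\xi\cdot g(r,v(z))]\ge\lambda Q-2(\lambda+\ell)\E[V]-N\ell\ge\lambda Q-C\log(2+Q).
\end{equation}

Write $\omega=\omega(r)$ and $G=\partial_ug(r,\omega)$. By \eqref{eq:deriv},
\[
a(r)=\tr\partial_rg(r,\omega)+\E[\xi\cdot g(r,\omega)]+\hat\E[\xi\cdot G(\hat v(z)-\omega)] .
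\]
The first term is at least $-C$. By \eqref{eq:data}, \eqref{eq:compare} and \eqref{eq:spread}, removing both hats from the third term changes it by at most
\[
Cs^{-1}\big(\eta+(\delta+s)/q\big)\le C(1+Q)/q .
\]
The last two terms then add up to $\E[\xi\cdot(g(r,\omega)+G(v(z)-\omega))]$. Let $b=\max_{\cB\times\cU}\|\partial_u^2g\|$, which is zero for input-affine reservoirs. By Taylor's theorem and \eqref{eq:spread}, this sum differs from the left side of \eqref{eq:key} by at most $Cb(\delta+s)^2/s=Cb(1+Q)(\delta+s)$. Thus, for some $C_0\le C$,
\[
a(r)\ge\lambda Q-C_0\log(2+Q)-C_0(1+Q)\big(q^{-1}+b(\delta+s)\big).
\]
Put $\beta_1=(\beta+\lambda)/2$ and $\varepsilon_0=(\lambda-\beta_1)/(8C_0b)\in(0,\infty]$, and require $q\ge4C_0/(\lambda-\beta_1)$. If $\delta,\sigma\le\varepsilon_0$, then $\delta+s\le2\varepsilon_0$, and the last term costs at most $(1+Q)(\lambda-\beta_1)/2$. The remaining margin $(\lambda-\beta_1)Q/2$ absorbs the logarithm up to a constant. Therefore
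\begin{equation}\label{eq:density}
a(r)\ge\beta_1Q-C\qquad\text{whenever }d(r)\le\varepsilon_0\text{ and }\sigma\le\varepsilon_0 .
\end{equation}

\medskip
\noindent\emph{Step 4: volume.}
Let $\Psi_t$ be the flow of $F$. For $r\in\cB$ and $z\in M$ we have $d(r)\le\|r-z\|$, so \eqref{eq:close} gives $\|F(r)-F^*(z)\|\le c(\|r-z\|+\sigma)$ with $c\le C$. By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
d(\Psi_t(r))\le\|\Psi_t(r)-\Phi_t(z)\|\le e^{ct}(\|r-z\|+\sigma),\qquad r\in\cB,\ z\in M,\ t\ge0 .
\end{equation}
Note that $c$ does not depend on $q$, although the Lipschitz constant of $F$ may.

Let $J_t=\det\partial_r\Psi_t(r_0)$. If $\eta=0$, we use this definition on the open set of $r_0$ whose trajectories avoid $M$ during $[0,t]$, and put $J_t=0$ elsewhere. Where $J_t\ne0$, Liouville's formula gives
\begin{equation}\label{eq:liouville}
J_t=\frac{\rho(r_0)}{\rho(r(t))}\exp\int_0^ta(r(\theta))\,\rd\theta .
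\end{equation}
Suppose $\eta\le\varepsilon\le1$. By \eqref{eq:gronwall}, the injective map $\Psi_t$ sends $B_\varepsilon(H(x))$ into a ball of radius $e^{ct}(1+q)\varepsilon$. By change of variables, the mean of $J_t$ over $B_\varepsilon(H(x))$ is at most $(1+q)^Ne^{Nct}$. Markov's inequality yields
\begin{equation}\label{eq:markov}
\Pr(J_t\ge\theta)\le(1+q)^Ne^{Nct}/\theta,\qquad\theta>0 .
\end{equation}

\medskip
\noindent\emph{Step 5: proof of B.}
Suppose \eqref{eq:B} fails. It is strict at $t=0$, so there is a first time $T$ at which equality holds. Let $j=\lfloor T\rfloor$. During $[0,j]$ the trajectory satisfies $d\le\varepsilon_0$. It also avoids $M$, since $M$ is forward invariant and $d(r(T))>0$. By \eqref{eq:gronwall},
\[
d(r(j))\ge e^{-c}d(r(T))\ge e^{-c-\beta}K\varepsilon e^{-\beta j},
\]
whereas $d(r_0)\le\varepsilon$. By \eqref{eq:rho}, $\rho$ lies between $C_q^{-1}d^{N-q}$ and $C_qd^{N-q}$. So \eqref{eq:density} and \eqref{eq:liouville} give
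\[
J_j\ge C_q^{-1}K^{q-N}e^{((\beta_1-\beta)q-C)j}.
\]
By \eqref{eq:markov}, the probability that this happens for some integer $j\ge0$ is at most
\[
C_qK^{N-q}\sum_{j\ge0}e^{(Nc+C-(\beta_1-\beta)q)j}.
\]
We now fix $q$ so that, besides the earlier requirements, $q\ge N+m$ and $(\beta_1-\beta)q\ge Nc+C+1$. Then B holds for all large $A$.

\medskip
\noindent\emph{Step 6: proof of C.}
Take $A\ge q$ and let $Y(t)$ be the left side of \eqref{eq:C}. Suppose the claim fails. Then there is a first time $T$ with $Y(T)=K\varepsilon+A\eta T$, and this value is at most $\varepsilon_0$. Let $j=\lfloor T\rfloor$. We have $d\le\varepsilon_0$ during $[0,j]$ and $\sigma\le K\varepsilon\le\varepsilon_0$, so \eqref{eq:density} applies. From \eqref{eq:rho},
\[
\rho(r_0)\ge C^{-1}\sigma^Ne^{-\varepsilon/\sigma},\qquad \rho(r(j))\le C\sigma^Ne^{-d(r(j))/(2\sigma)} .
\]
Thus \eqref{eq:liouville} gives $\log J_j\ge Y(j)/(C\sigma)-\varepsilon/\sigma-C(1+j)$. By \eqref{eq:gronwall} on $[j,T]$, we have $Y(T)\le C(Y(j)+\sigma)$. Hence, for some $C_1\le C$ and all $A\ge2C_1$,
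\[
\log J_j\ge\frac{K\varepsilon+A\eta j}{C_1\sigma}-\frac\varepsilon\sigma-C_1(1+j)\ge\frac{K+Aj}{2C_1q}-C_1(1+j),
\]
where we used $K\ge A$ and $\varepsilon/\sigma\ge\eta/\sigma=1/q$. Suppose also that $A\ge2C_1q(Nc+C_1+1)$. Summing \eqref{eq:markov} over $j$ then bounds the failure probability by $C_qe^{-K/(2C_1q)}$. This proves C for all large $A$.

\medskip
\noindent\emph{Step 7: proof of D.}
Here $\varepsilon_0=\infty$. The only facts about $r_0$ used in Steps 5 and 6 were $r_0\in\cB$, $d(r_0)\le\varepsilon$ and \eqref{eq:markov}. They remain true when $r_0$ is uniform in $\cB$ and $\varepsilon=2R$, because $\Psi_t(\cB)\subset\cB$ makes the mean of $J_t$ at most one. Letting $K\to\infty$ shows that almost every $r_0\in\cB$ satisfies \eqref{eq:B}, respectively \eqref{eq:C}, for some finite $K$. This proves D on $\cB$. Every other trajectory lies in $\cB$ at some integer time $j$, and the locally Lipschitz map $\Psi_j^{-1}$ sends null sets to null sets.
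\end{proof}

The theorem can be read as follows. If the reservoir receives the input that belongs to the nearest point of $M$, then contraction pulls it toward the trajectory of that point. This feedback is discontinuous where the nearest point is not unique, and \eqref{eq:readout} smooths it. The smoothed feedback can fail to attract. However, \eqref{eq:density} and \eqref{eq:liouville} show that it fails only along trajectories that expand volume strongly, and few trajectories can do that.

The randomness in B and C can be supplied by the user. If listening ends at time $\tau$ within $\varepsilon/2$ of $H(x(\tau))$, draw $r_0$ uniformly from $B_{\varepsilon/2}(r(\tau))$. This multiplies the failure probabilities by at most $2^N$.

We next show that the qualifications in the theorem are needed.

\begin{proposition}[Sharpness]\label{prop:sharp}
Each of the following occurs for some plant and reservoir that satisfy \eqref{eq:contr} and Assumption \ref{ass}.

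\noindent\textbf{A.} The reservoir is linear, and for every exact readout some trajectory does not converge to $M$. Moreover, for every exact readout and all $K,\varepsilon,\beta>0$, inequality \eqref{eq:B} fails for some $r_0$ with $d(r_0)<\varepsilon$.

\noindent\textbf{B.} For every readout and almost every $r_0$, the distance $d(r(t))$ is at least a positive multiple of $e^{-\lambda t}$.

\noindent\textbf{C.} The reservoir is not input-affine, and for every exact readout a nonempty open set of initial states stays at positive distance from $M$.
\end{proposition}

\begin{proof}
A. In $\R^2$ take $f(x)=(-x_2,x_1)$, $h(x)=x+f(x)$ and $g(r,u)=-r+u$, so that $H(x)=x$. Let $\cX$ be the union of the circles about the origin with radii $1$ and $1+1/j$, $j\ge1$. Under any exact readout these circles are periodic orbits. The unit circle therefore encloses an equilibrium, which does not converge to $M$. Also, the flow maps the annulus between two neighboring circles onto itself. Choose such an annulus of width less than $\varepsilon$. For every $t$, one of its points is carried to the middle circle at time $t$. This contradicts \eqref{eq:B} for large $t$.

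B. Take $f=0$, $h=0$, $H=0$ and $g(r,u)=(-\lambda r_1+u,-\lambda r_2)$. Then $d(r(t))\ge|r_2(0)|e^{-\lambda t}$.

C. Take $\cX=\{0,1\}$, $f=0$, $h(x)=x$ and $g(r,u)=-r+u+2\sin(2\pi u)$, so that $H(x)=x$. An exact readout has $\omega(0)=0$ and $\omega(1)=1$. Hence there are $0<r_-<r_+<1$ with $\omega(r_-)=1/4$ and $\omega(r_+)=3/4$. Then $F(r_-)>0>F(r_+)$, so $[r_-,r_+]$ is forward invariant.
\end{proof}

The last obstruction disappears if the readout is followed by a first-order filter. This gives a global result for contracting networks such as $\dot r=-r+\tanh(Wr+W_{\rm in}u)$.

\begin{corollary}[Filtered readout]\label{cor:filter}
Let \eqref{eq:contr} hold and let $g$ be $L_u$-Lipschitz in $u$. Suppose that $h$ is $C^1$ and that $\frac{\partial h}{\partial x}f$ is a Lipschitz function of $(H,h)$ on $\cX$. For every $\beta\in(0,\lambda)$ there is a locally Lipschitz $\tilde\omega$ such that, from almost every initial state, the solution of
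\[
\dot r=g(r,\hat u),\qquad \dot{\hat u}=-\lambda\hat u+\tilde\omega(r,\hat u)
\]
is at distance $O(e^{-\beta t})$ from $\cG$.
\end{corollary}

\begin{proof}
The system $\dot r=g(r,w)$, $\dot w=-\lambda w+\tilde u$ is an input-affine reservoir with input $\tilde u$. In the coordinates $(r,\kappa w)$ it satisfies \eqref{eq:contr} with rate $\lambda-L_u/(2\kappa)$, which exceeds $\beta$ for large $\kappa$. When it is driven by the output $\frac{\partial h}{\partial x}f+\lambda h$, it has the synchronization map $(H,h)$ and the synchronization set $\cG$. Assumption \ref{ass} holds for this output, since Lipschitz functions on $\cG$ extend to the whole space. Apply Theorem \ref{thm:main}.D with $\eta=0$.
\end{proof}

\section{Optimal forecast error growth}

We now turn closeness to $M$ into a bound on the forecast error. Let $\Gamma(t)$ be the smallest number, at least $1$, such that
\[
\|h(\phi_\theta(x))-h(\phi_\theta(x'))\|\le\Gamma(t)\,\|H(x)-H(x')\|\qquad\text{for all }x,x'\in\cX,\ 0\le\theta\le t .
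\]
This \emph{intrinsic sensitivity} is nondecreasing in $t$ and involves no readout. It is $O(e^{L_gt})$ for the closed-loop Lipschitz constant $L_g$ of any exact readout, and it can be far smaller. For instance, suppose that $h$ and $H^{-1}$ are Lipschitz and that $\phi_t$ has Lipschitz constant $O(e^{\chi t})$ on $\cX$, with $\chi\ge0$. Then $\Gamma(t)=O(e^{\chi t})$. For quasiperiodic rotations $\Gamma$ is then bounded.

\begin{theorem}[Forecast error]\label{thm:forecast}
Consider the setting of Theorem \ref{thm:main}, with a reservoir that need not be input-affine.

\noindent\textbf{A.} There is a constant $A'$, independent of $\cD,\eta,x,\varepsilon,K$, such that for $\eta\le\varepsilon$,
\begin{equation}\label{eq:forecast}
\|\hat u(t)-h(\phi_t(x))\|\le A'\Big(K\varepsilon\,\Gamma(t)+\eta\int_0^t\Gamma(\theta)\,\rd\theta\Big)\qquad\text{for all }t\ge0,
\end{equation}
with probability at least $1-AK^{-m}$ if $\eta=0$, and at least $1-Ae^{-K/A}$ if $\eta>0$.

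\noindent\textbf{B.} Conversely, let $r_0\mapsto\hat u(\cdot)$ be any measurable forecasting rule, and let $\gamma$ be nondecreasing. Suppose that for all $x\in\cX$, $\varepsilon\in(0,1]$ and $t\ge0$, the bound $\|\hat u(t)-h(\phi_t(x))\|\le\varepsilon\gamma(t)$ holds with probability at least $3/4$. Then
\[
\Gamma(t)\le4N\max\{1,\ \max\nolimits_\cX\|h\|,\ \gamma(t)\}.
\]
\end{theorem}

\begin{proof}
A. The error never exceeds the diameter of $\cU$, and $\Gamma\ge1$. So for large $A'$, \eqref{eq:forecast} is automatic when $K\varepsilon+A\eta t>\varepsilon_0$. For the remaining times we work on the event of Theorem \ref{thm:main}.B or C, on which \eqref{eq:B} or \eqref{eq:C} holds throughout $[0,t]$.

Put $z_0=H(x)$, and for $j\ge1$ let $z_j\in M$ be nearest to $r(j)$. Put $\delta_j=\|r(j)-z_j\|+\sigma$, where $\sigma=q\eta$ as before. By \eqref{eq:gronwall}, both $z_{j+1}$ and $\Phi_1(z_j)$ are within $e^c\delta_j$ of $r(j+1)$, so
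\begin{equation}\label{eq:jump}
\|z_{j+1}-\Phi_1(z_j)\|\le2e^c\delta_j .
\end{equation}
Let $l=\lfloor t\rfloor$ and $y_j=v(\Phi_{t-j}(z_j))$ for $0\le j\le l$. Then $y_0=h(\phi_t(x))$. The definition of $\Gamma$ and \eqref{eq:jump} give $\|y_{j+1}-y_j\|\le2e^c\Gamma(t-j)\delta_j$. By \eqref{eq:close} and \eqref{eq:gronwall}, $\|\hat u(t)-y_l\|\le C\delta_l$. Hence
\[
\|\hat u(t)-h(\phi_t(x))\|\le C\sum_{j=0}^l\Gamma(t-j)\,\delta_j .
\]
We claim that $\sum_{i=0}^j\delta_i\le A''(K\varepsilon+\eta j)$ for $j\le l$, with a constant $A''$. For $\eta=0$ this follows by summing \eqref{eq:B}. For $\eta>0$ it follows from \eqref{eq:C}, because $\delta_0\le(1+q)\varepsilon$ and, by \eqref{eq:gronwall},
\[
d(r(i))\le e^c\Big(\int_{i-1}^id(r(\theta))\,\rd\theta+\sigma\Big),\qquad i\ge1 .
\]
The weights $\Gamma(t-j)$ are positive and nonincreasing in $j$. Summation by parts therefore gives
\[
\sum_{j=0}^l\Gamma(t-j)\,\delta_j\le A''\Big(K\varepsilon\,\Gamma(t)+\eta\sum_{j=1}^l\Gamma(t-j)\Big),
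\]
and the last sum is at most $\int_0^t\Gamma(\theta)\,\rd\theta$.

B. Let $\theta\le t$ and $\delta=\|H(x)-H(x')\|$. If $\delta=0$, the outputs from $x$ and $x'$ coincide, since $h\circ\phi_\theta=v\circ\Phi_\theta\circ H$. If $2N\delta>1$, they differ by at most $2\max\|h\|\le4N\delta\max\|h\|$. Otherwise take $\varepsilon=2N\delta$. The balls $B_\varepsilon(H(x))$ and $B_\varepsilon(H(x'))$ share at least the fraction $(1-1/(4N))^N\ge3/4$ of their volume. Each failure set has fraction at most $1/4$, so some $r_0$ gives a good forecast at time $\theta$ for both $x$ and $x'$. Thus $\|h(\phi_\theta(x))-h(\phi_\theta(x'))\|\le2\varepsilon\gamma(t)=4N\delta\gamma(t)$.
\end{proof}

Substituting $e^{L_gt}$ for $\Gamma(t)$ in \eqref{eq:forecast} recovers the form of \cite[Proposition IV.1]{bcm}. When $\Gamma$ is bounded, the error is instead $O(\varepsilon+\eta t)$, so with exact data it stays of order $\varepsilon$ forever. Part B shows that the first term of \eqref{eq:forecast} has the right order for every plant and reservoir. The second term is also needed in general. For $g=-r+u$ and $h=x+f(x)$, rotations of the unit circle at speeds $1$ and $1+\eta$ have graphs $\cG$ within distance $\eta$ of each other. Their outputs differ by order $\eta t$ for $1\le t\le1/\eta$.

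If the reservoir contracts faster than the plant expands backward in time, an attracted trajectory converges to a single true trajectory. The argument is the classical one for asymptotic phase \cite{hirsch}.

\begin{corollary}[Asymptotic phase]
In Theorem \ref{thm:main} let $\eta=0$, and let $\cX$ be invariant for all $t\in\R$. Suppose that, for some $C_2$ and some $\chi\in[0,\beta)$,
\[
\|H(\phi_{-t}(x))-H(\phi_{-t}(x'))\|\le C_2e^{\chi t}\|H(x)-H(x')\|,\qquad x,x'\in\cX,\ t\ge0 .
\]
Whenever $d(r(t))=O(e^{-\beta t})$, there is $x_\infty\in\cX$ with $\|\hat u(t)-h(\phi_t(x_\infty))\|=O(e^{-\beta t})$. For input-affine reservoirs this holds for almost every $r_0$.
\end{corollary}

\begin{proof}
After a shift of time we may assume $r_0\in\cB$. Each $\Phi_t$ is now a homeomorphism of $M$. Let $z_j\in M$ be nearest to $r(j)$ and put $w_j=\Phi_{-j}(z_j)$. By \eqref{eq:jump} and the hypothesis, $\|\Phi_j(w_{i+1})-\Phi_j(w_i)\|=O(e^{\chi(i-j)-\beta i})$ uniformly in $i\ge j\ge0$. Taking $j=0$ shows that $w_i$ converges to some $H(x_\infty)\in M$. Summing over $i\ge j$ gives $\|\Phi_j(H(x_\infty))-z_j\|=O(e^{-\beta j})$. Now apply \eqref{eq:gronwall} on $[j,j+1]$, and then \eqref{eq:close}. The last assertion follows from Theorem \ref{thm:main}.D.
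\end{proof}

\section{Why noise injection works for RC training}

The readout \eqref{eq:readout} was designed for stability. In practice, stability is often encouraged by adding noise during least squares training \cite{jaeger,wikner}. We show that for input-affine reservoirs and unrestricted readouts, noise on the recorded states produces a density inequality automatically. The underlying fact, that a conditional expectation of the drift preserves probability flux, is familiar from Gy\"ongy's mimicking theorem \cite{gyongy}.

In this section we drop Assumption \ref{ass}, so the reservoir state need not determine the output. Let $\cU$ now be the convex hull of $h(\cX)$, choose $\cB$ as before, and put $\Lambda=\max_{\cB\times\cU}(-\tr\partial_rg)$. The noise level $\sigma>0$ is arbitrary.

\begin{proposition}[Training with state noise]\label{prop:noise}
Let the reservoir be input-affine and satisfy \eqref{eq:contr}. Let $\nu$ be an invariant probability measure of the plant on $\cX$. Let $\mu$ be the law of $(H(x)+\sigma\zeta,h(x))$, where $x$ has law $\nu$ and $\zeta$ is an independent standard Gaussian vector. Then \eqref{eq:loss} has a unique minimizer in $\cW$, and for almost every $r_0\in\R^N$ its closed loop satisfies
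\[
\limsup_{t\to\infty}\frac1t\int_0^td(r(\theta))^2\,\rd\theta\le\frac{\Lambda}{\lambda}\,\sigma^2 .
\]
In every dimension $N$, the right side cannot be reduced by any constant factor.
\end{proposition}

\begin{proof}
Put $k(r,x)=e^{-\|r-H(x)\|^2/(2\sigma^2)}$ and $\rho(r)=\int k\,\rd\nu$. The conditional mean of $u$ given $r$ is $\omega(r)=\rho(r)^{-1}\int hk\,\rd\nu$, which is the Nadaraya--Watson formula \cite{nadaraya,watson}. It is smooth, takes values in $\cU$ and minimizes \eqref{eq:loss}. The law of $r$ has a positive density, so there is no other continuous minimizer.

Affinity gives $\rho F=\int k\,g(r,h)\,\rd\nu$. By invariance, $\int k(r,\phi_t(x))\,\rd\nu$ is constant in $t$. Differentiating at $t=0$ gives $\int k\,(r-H)\cdot g(H,h)\,\rd\nu=0$. Hence on $\cB$, by \eqref{eq:contr},
\[
\dv(\rho F)=\int k\Big(\tr\partial_rg(r,h)-\frac{(r-H)\cdot(g(r,h)-g(H,h))}{\sigma^2}\Big)\rd\nu\ \ge\ \rho\Big(\frac{\lambda d^2}{\sigma^2}-\Lambda\Big).
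\]
Since $\log\rho$ is bounded on $\cB$, Liouville's formula \eqref{eq:liouville} gives, for $r_0\in\cB$,
\[
\frac{\lambda}{\sigma^2}\int_0^jd(r(\theta))^2\,\rd\theta\le\Lambda j+\log J_j+O(1).
\]
The mean of $J_j$ over $\cB$ is at most one. So $\sum_{j\ge1}j^{-2}J_j$ is finite almost everywhere, and there $\limsup_jj^{-1}\log J_j\le0$. As $d$ is bounded on $\cB$, this proves the bound for almost every $r_0\in\cB$. It extends to $\R^N$ as in Step 7.

For sharpness take $g=-r+u$, $f=0$, $h(x)=x$, and let $\nu$ be uniform on the sphere $\cX\subset\R^N$ of radius $R_0$ about the origin. Then $\lambda=1$, $\Lambda=N$, $\omega(0)=0$ and $\partial_r\omega(0)=R_0^2(N\sigma^2)^{-1}I$. Whenever $R_0^2<N\sigma^2$, the origin attracts an open set of initial states, and $d(0)^2=R_0^2$.
\end{proof}

\section{Discussion}

The equivalence in \cite{bcm} shows that training places an internal model of the signal inside a contracting reservoir. We have shown that the same hypotheses allow this model to be made attracting, outside an unavoidable exceptional set. Its forecast errors then grow at the slowest rate that the signal permits.

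Several questions remain. Our readouts are nonlinear, and the results do not cover the linear regression most often used in RC. Formula \eqref{eq:readout} involves an $N$-dimensional integral and the constants depend on $N$, so we do not claim an efficient algorithm. We have not determined whether the endpoint rate $\beta=\lambda$ is always attainable with a Lipschitz readout. Finally, with imperfect data we control the distance to $M$ and the forecast error, but not the long-run statistics of the closed loop. Controlling these would presumably require a statistical stability hypothesis on the plant.

\begin{thebibliography}{99}\small

\bibitem{jaeger} H. Jaeger, ``The `echo state' approach to analysing and training recurrent neural networks,'' GMD Report 148, 2001.

\bibitem{maass} W. Maass, T. Natschl\"ager, and H. Markram, ``Real-time computing without stable states: A new framework for neural computation based on perturbations,'' \emph{Neural Computation}, vol. 14, 2002.

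\bibitem{bcm} A. Bizyaeva, F. Casta\~nos, and J. A. Moreno, ``A KKL observer perspective on reservoir computing,'' arXiv:2610.04343, 2026.

\bibitem{kk} N. Kazantzis and C. Kravaris, ``Nonlinear observer design using Lyapunov's auxiliary theorem,'' \emph{Systems \& Control Letters}, vol. 34, 1998.

\bibitem{ap} V. Andrieu and L. Praly, ``On the existence of a Kazantzis--Kravaris/Luenberger observer,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.

\bibitem{janny} S. Janny, V. Andrieu, M. Nadri, and C. Wolf, ``Deep KKL: Data-driven output prediction for non-linear systems,'' in \emph{IEEE Conference on Decision and Control}, 2021.

\bibitem{lho} Z. Lu, B. R. Hunt, and E. Ott, ``Attractor reconstruction by machine learning,'' \emph{Chaos}, vol. 28, 2018.

\bibitem{hhd} A. Hart, J. Hook, and J. Dawes, ``Embedding and approximation theorems for echo state networks,'' \emph{Neural Networks}, vol. 128, 2020.

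\bibitem{bd} T. Berry and S. Das, ``Learning theory for dynamical systems,'' arXiv:2208.05349, 2022.

\bibitem{abbajee} T. J. Abbajee, K. D. Anderson, M. Bhamjee, and M. V. Visaya, ``Error bounds and periodic-point approximation in autonomous echo state networks,'' arXiv:2611.35155, 2026.

\bibitem{sp} D. Saqib and A. Padoan, ``The internal model principle in reservoir computing,'' arXiv:2610.08987, 2026.

\bibitem{oishi1} S. Oishi, H. Yamashita, H. Suzuki, and S. Shirasaka, ``Inducing fast-slow separation enables robust learning of complex dynamics,'' arXiv:2602.11069, 2026.

\bibitem{oishi2} S. Oishi, H. Yamashita, H. Suzuki, and S. Shirasaka, ``Slow-spectrum preshaping for reservoir computing: Attractor reconstruction in attracting submanifolds under partial observation,'' arXiv:2606.24303, 2026.

\bibitem{pachy} V. Pachy, V. Andrieu, P. Bernard, L. Brivadis, and L. Praly, ``On the existence of KKL observers with nonlinear contracting dynamics,'' \emph{IFAC-PapersOnLine}, vol. 58, no. 21, 2024.

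\bibitem{alor} A. \'Alvarez-L\'opez, J.-P. Ortega, and F. Rossmannek, ``Echo states, synchronization, and universality for continuous-time recurrent neural networks,'' arXiv:2612.30242, 2026.

\bibitem{kvalheim} M. D. Kvalheim and D. E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215, 2021.

\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{rantzer} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems \& Control Letters}, vol. 42, 2001.

\bibitem{rc} A. Rantzer and F. Ceragioli, ``Smooth blending of nonlinear controllers using density functions,'' in \emph{European Control Conference}, 2001.

\bibitem{rifford} L. Rifford, ``Stratified semiconcave control-Lyapunov functions and the stabilization problem,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 22, 2005.

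\bibitem{melbourne} I. Melbourne, ``An example of a non-asymptotically stable attractor,'' \emph{Nonlinearity}, vol. 4, 1991.

\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, 1934.

\bibitem{shepard} D. Shepard, ``A two-dimensional interpolation function for irregularly-spaced data,'' in \emph{ACM National Conference}, 1968.

\bibitem{hirsch} M. W. Hirsch, ``Asymptotic phase, shadowing and reaction-diffusion systems,'' in \emph{Differential Equations, Dynamical Systems, and Control Science}. Marcel Dekker, 1994.

\bibitem{wikner} A. Wikner et al., ``Stabilizing machine learning prediction of dynamics: Novel noise-inspired regularization tested with reservoir computing,'' \emph{Neural Networks}, vol. 170, 2024.

\bibitem{gyongy} I. Gy\"ongy, ``Mimicking the one-dimensional marginal distributions of processes having an It\^o differential,'' \emph{Probab. Theory Related Fields}, vol. 71, 1986.

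\bibitem{nadaraya} E. A. Nadaraya, ``On estimating regression,'' \emph{Theory Probab. Appl.}, vol. 9, 1964.

\bibitem{watson} G. S. Watson, ``Smooth regression analysis,'' \emph{Sankhy\=a Ser. A}, vol. 26, 1964.

\end{thebibliography}
\end{document}
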